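\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\title{FedFrozen Revisited: A Short Proof of Warm-up Descent\\ via a Single Reference Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedFrozen trains an attention module by federated averaging and freezes its query/key block after a warm-up. The main theorem of Du, Li, Feng and Feng states that each warm-up round is an inexact descent step on the kernel profile, the objective obtained by minimizing out the value block. Their proof establishes smoothness of the profile and then estimates tracking error and client drift separately. We give a shorter proof that compares every local iterate with one point: the current kernel paired with its optimal value block. One linear inequality then controls both errors, and no smoothness estimate for the profile is needed. The argument yields the full theorem, on a step-size range containing the original one, with slightly better constants. The descent theorem for the frozen stage follows in the same way.
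\end{abstract}

\section{Introduction}
In federated averaging, clients take several gradient steps on their own data before a server averages their models \citep{mcmahan}. The gradients are therefore evaluated away from the server's model, and an analysis has to bound the resulting client drift \citep{khaled,scaffold}. \citet{du} study this effect for linear attention. Their method, FedFrozen, first trains the query/key block $\Phi$ together with the value block $\theta$, and afterwards trains $\theta$ alone. Their main result (their Theorem~1) shows that the first stage decreases the profile $h_\lambda(\Phi)=\min_\theta f_\lambda(\Phi,\theta)$ of the regularized objective, up to a tracking error and a heterogeneity error.

The original proof, which is the only one we know, uses five lemmas. After bounding four blockwise Lipschitz constants, it shows that the inner minimizer is Lipschitz in $\Phi$, and hence that $h_\lambda$ is smooth. This route is familiar from minimax optimization \citep{lin}. Drift is measured from the server iterate and bounded by summing a geometric recursion. The dissimilarity assumption is then transferred to the regularized objective at that iterate. The resulting bound involves $\nabla f_\lambda$, so a further estimate converts it into one involving $\nabla h_\lambda$.

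Several known ideas enter our alternative. Majorizing a partial minimum by holding the inner minimizer fixed is the variational surrogate of majorization--minimization \citep{mairal}. Measuring heterogeneity at a minimizer is done for convex local methods by \citet{khaled}; we measure it at a partial minimizer. Bounding accumulated drift by a small multiple of itself is standard for random reshuffling and federated methods \citep{reshuffling,lilyu}. In partially personalized learning, \citet{partial} also work with gradients at inner minimizers, which their clients compute or approximate. Here that point appears only in the analysis. From \citet{du} we retain the norm bound on the inner minimizer, the appeal to Danskin's theorem, and the usual inequality for an inexact gradient step.

This paper makes three contributions. First, it proves the warm-up theorem from one routine regularity lemma and three short steps, all taken at the point $z=(\Phi^t,\theta_\lambda^\star(\Phi^t))$. Seen from $z$, the tracking error is just the initial value of the drift, and the gradient of $f_\lambda$ is already the profile gradient. The Lipschitz bound on the minimizer, the smoothness of the profile, the geometric sum and the conversion between gradients all become unnecessary. Second, the descent coefficient improves from $3/8$ to $7/16$, and both error coefficients become independent of $\lambda$. Third, the same inequality proves the frozen-stage theorem in a few lines.

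\textbf{Notation:} We write $\norm{\cdot}$ for the Frobenius norm of a matrix or a tuple of matrices, and $\inner{\cdot}{\cdot}$ for the associated inner product. The derivative of a map $\mathcal T$ is $D\mathcal T$, with adjoint $D\mathcal T^*$ and operator norm $\norm{D\mathcal T}_{\rm op}$.

\section{Methodology}
\subsection{Problem Formulation}
The setting is that of \citet{du}. A sample consists of an embedding $H\in\mathbb R^{n\times d}$ and a label $y$. The parameter is $w=(\Phi,\theta)$, where $\Phi=(W^Q,W^K)$ with $W^Q,W^K\in\mathbb R^{d\times d_k}$, and $\theta\in\mathbb R^{d\times d_v}$. Given a positive row-wise feature map $\varphi$, the model outputs
\[
    O=Z\theta,\qquad Z=\varphi(HW^Q)\varphi(HW^K)^\top H .
\]
Client $k\in\{1,\dots,K\}$ has a distribution $\mathcal D_k$, a finite risk $F_k(w)=\E_{\mathcal D_k}[\ell(O,y)]$, and a weight $p_k\ge0$, with $\sum_kp_k=1$. For $\lambda>0$, put
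\[
    F_k^\lambda=F_k+\frac\lambda2\norm{\theta}^2,\qquad
    f=\sum_kp_kF_k,\qquad
    f_\lambda=\sum_kp_kF_k^\lambda .
\]

\subsection{The Algorithm}
In round $t$ of Phase~1, each client takes $E$ steps of size $\eta>0$ from the server iterate $w^t=(\Phi^t,\theta^t)$, and the results are averaged:
\begin{equation}\label{eq:alg}
    w_{k,0}=w^t,\qquad
    w_{k,j+1}=w_{k,j}-\eta\nabla F_k^\lambda(w_{k,j}),\qquad
    w^{t+1}=\sum_kp_kw_{k,E}.
\end{equation}
After $T_{\rm warm}$ rounds, Phase~2 fixes $\bar\Phi=\Phi^{T_{\rm warm}}$ and applies the same scheme to the functions $F_k^\lambda(\bar\Phi,\cdot)$.

\section{Theoretical Analysis}
We state the guarantee for each phase and compare it with the original. The proofs are in Appendix~\ref{app}.

\subsection{Phase 1: Descent on the Kernel Profile}
The optimal value block, the profile, the tracking error and the freezing bias are
\begin{align*}
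    \theta_\lambda^\star(\Phi)&=\argmin_\theta f_\lambda(\Phi,\theta),&
    h_\lambda(\Phi)&=\min_\theta f_\lambda(\Phi,\theta),\\
    e_t&=\theta^t-\theta_\lambda^\star(\Phi^t),&
    B_t^\lambda&=h_\lambda(\Phi^t)-\inf f_\lambda .
\end{align*}
We use the two assumptions of \citet{du}.

\begin{asmp}\label{a1}
There are positive constants for which the following hold.
\begin{enumerate}[label=(A1.\arabic*),leftmargin=4em,itemsep=0pt]
    \item Every embedding has $\norm{H}\le R$.
    \item For all $O$ and $y$, $\norm{\nabla_O\ell(O,y)}\le G_O$.
    \item Every value block produced by the algorithm has $\norm{\theta}\le B_\theta$.
    \item As a map on matrices, $\varphi$ is $C^1$, with $\norm{\varphi}\le B_\varphi$ and $\norm{D\varphi}_{\rm op}\le J_\varphi$, and $D\varphi$ is $M_\varphi$-Lipschitz.
    \item Each $\ell(\cdot,y)$ is convex, and
    $\ell(O',y)\le\ell(O,y)+\inner{\nabla_O\ell(O,y)}{O'-O}+\frac{L_O}2\norm{O'-O}^2$.
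\end{enumerate}
\end{asmp}

\begin{asmp}\label{a2}
For some $M\ge0$ and $B\ge1$, and all $w$,
\[
    \sum_kp_k\norm{\nabla F_k(w)}^2\le M^2+B^2\norm{\nabla f(w)}^2 .
\]
\end{asmp}

Set $G=B_\varphi^2RG_O$, and let $L>0$ be any common Lipschitz constant of the unregularized gradients $\nabla F_k$ on the convex set
\[
    \cS=\{(\Phi,\theta):\norm{\theta}\le B_\theta\}.
\]
Lemma~\ref{lem} derives an explicit such $L$ from Assumption~\ref{a1}.

\begin{thm}\label{thm1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and put $C=2GB_\theta$ and $C_e=L^2$. Suppose that $\lambda\ge C/(2B_\theta^2)$ and
\begin{equation}\label{eq:step}
    \eta\lambda\le1,\qquad \eta EL\le\frac1{4B+1}.
\end{equation}
In particular, \eqref{eq:step} holds if $\eta<c\lambda/E$ with $c=1/(\lambda\max\{\lambda,(4B+1)L\})$. Then, for $0\le t<T_{\rm warm}$,
\begin{equation}\label{eq:main}
    h_\lambda(\Phi^{t+1})\le h_\lambda(\Phi^t)
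    -\frac{3\eta E}8\norm{\nabla h_\lambda(\Phi^t)}^2
    +C_e\eta E\norm{e_t}^2
    +\frac{(M^2+(B^2-1)C\lambda)\eta E}{16B^2},
\end{equation}
and, for $0\le t\le T_{\rm warm}$,
\begin{equation}\label{eq:bias}
    B_t^\lambda\le B_0^\lambda
    -\frac{3\eta E}8\sum_{s=0}^{t-1}\norm{\nabla h_\lambda(\Phi^s)}^2
    +C_e\eta E\sum_{s=0}^{t-1}\norm{e_s}^2
    +\frac{(M^2+(B^2-1)C\lambda)\eta E}{16B^2}\,t .
\end{equation}
Both bounds remain true with $7/16$ in place of $3/8$ and the smaller quantity $G^2$ in place of $C\lambda$.
\end{thm}

This is Theorem~1 of \citet{du}, whose statement leaves $c$, $C$ and $C_e$ unspecified. It also covers the values in their appendix. There $C$ is the same as here, $C_e=(L_f^\lambda)^2$, and the step size obeys $\eta EL_f^\lambda\le1/(4B+1)$ along with a restriction coming from the smoothness of $h_\lambda$. Their constant $L_f^\lambda$ is at least $\lambda$ and is an admissible choice of $L$, so their step sizes satisfy \eqref{eq:step}. In both proofs $c$ depends on $\lambda$, and Remark~\ref{rem:c} shows that it must.

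\subsection{Phase 2: Descent with a Frozen Kernel}
Number the rounds of Phase~2 by $s=0,1,\dots$, and put $L_\theta=B_\varphi^4R^2L_O+\lambda$.

\begin{thm}\label{thm2}
Let Assumption~\ref{a1} hold, and suppose that $\eta EL_\theta\le1/2$. Then
\begin{equation}\label{eq:frozen}
    f_\lambda(\bar\Phi,\theta^{s+1})\le f_\lambda(\bar\Phi,\theta^s)
    -\frac{3\eta E}8\norm{\nabla_\theta f_\lambda(\bar\Phi,\theta^s)}^2+\frac{G^2\eta E}8
\end{equation}
for every $s$. Hence, after $S\ge1$ rounds,
\begin{equation}\label{eq:avg}
    \frac1S\sum_{s=0}^{S-1}\norm{\nabla_\theta f_\lambda(\bar\Phi,\theta^s)}^2
    \le\frac{8\bigl(f_\lambda(\bar\Phi,\theta^0)-h_\lambda(\bar\Phi)\bigr)}{3\eta ES}+\frac{G^2}3 .
\end{equation}
\end{thm}

This implies Theorem~2 of \citet{du}. Their proof uses the narrower range $\eta EL_\theta\le1/(1+2\sqrt{2L_\theta/\lambda})$, and their constant makes the last terms of \eqref{eq:frozen} and \eqref{eq:avg} four times as large.

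\section{Conclusion}
A warm-up round of FedFrozen can be analyzed entirely from the point $(\Phi^t,\theta_\lambda^\star(\Phi^t))$. That point supplies the heterogeneity bound, the origin from which drift is measured, and a majorant of the profile. The attention structure enters only through Lemma~\ref{lem}, so Theorem~\ref{thm1} extends to any two-block model with the properties listed there.

\newpage
\appendix
\begin{center}
    {\LARGE\bfseries Appendix}
\end{center}

\section{Proofs}\label{app}
We quote two textbook facts, both of which the original proof also uses.

\emph{Smoothness} \citep[Lemma~1.2.3 and Theorem~2.1.5]{nesterov}. If $\psi:\mathbb R^m\to\mathbb R$ has an $L$-Lipschitz gradient, then $\psi(x')\le\psi(x)+\inner{\nabla\psi(x)}{x'-x}+\frac L2\norm{x'-x}^2$ for all $x,x'$. For differentiable convex $\psi$ the converse holds. When $0<\gamma\le1/L$, completing the square in this upper bound gives, for every $v$,
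\begin{equation}\label{eq:descent}
    \psi(x-\gamma v)\le\psi(x)-\frac\gamma2\norm{\nabla\psi(x)}^2+\frac\gamma2\norm{v-\nabla\psi(x)}^2 .
\end{equation}

\emph{Danskin's theorem} \citep[Theorem~4.13 and Remark~4.14]{bonnans}. Let $\psi$ be $C^1$ on $\mathbb R^m\times\mathbb R^{m'}$, and let $U\subset\mathbb R^{m'}$ be compact. If $\psi(x,\cdot)$ has a unique minimizer $u(x)$ on $U$ for each $x$, then $x\mapsto\min_{u\in U}\psi(x,u)$ is differentiable with gradient $\nabla_x\psi(x,u(x))$.

\subsection{Proof of Theorem~\ref{thm1}}

\begin{lem}\label{lem}
Under Assumption~\ref{a1}, each $F_k$ is $C^1$, is convex in $\theta$, and satisfies $\norm{\nabla_\theta F_k}\le G$ everywhere. On $\cS$, its gradient is Lipschitz with constant $9a^3G_O+9a^6L_O$, where
$a=\max\{B_\varphi,RJ_\varphi,R^2M_\varphi,RB_\theta,R\}$.
\end{lem}

\begin{proof}
Fix a sample. The output $O$ is the product of $\varphi(HW^Q)$, $\varphi(HW^K)^\top$ and $H\theta$. As functions of $w\in\cS$, these three factors and their derivatives are all bounded by $a$ and $a$-Lipschitz. By the product rule, $DO$ is a sum of three products of three such maps. Thus $\norm{DO}_{\rm op}\le3a^3$, and changing one factor at a time shows that $DO$ is $9a^3$-Lipschitz. Since $\nabla_O\ell$ is bounded by $G_O$ and is $L_O$-Lipschitz, the sample gradient $DO^*[\nabla_O\ell(O,y)]$ is bounded by $3a^3G_O$ and has Lipschitz constant $9a^3G_O+(3a^3)^2L_O$. These bounds are uniform in the sample and are available for any radius $B_\theta$, so we may differentiate under the expectation at every $w$.

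Finally, $O=Z\theta$ with $Z$ independent of $\theta$ and $\norm{Z}\le B_\varphi^2R$. This gives convexity in $\theta$ and $\norm{\nabla_\theta F_k}=\norm{\E[Z^\top\nabla_O\ell]}\le G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
\emph{Step 1: the reference point.}
For each $\Phi$, the function $f_\lambda(\Phi,\cdot)$ is strongly convex. Its unique minimizer solves $\lambda\theta=-\nabla_\theta f(\Phi,\theta)$, and so has norm at most $G/\lambda\le B_\theta$. Danskin's theorem therefore applies with $U=\{\norm{\theta}\le B_\theta\}$. Fix a round $t$ and write
\[
    \gamma=\eta E,\qquad
    \hat\theta=\theta_\lambda^\star(\Phi^t),\qquad
    z=(\Phi^t,\hat\theta)\in\cS,\qquad
    g=\nabla h_\lambda(\Phi^t).
\]
Then $\nabla f(z)=(g,-\lambda\hat\theta)$ and $\norm{\lambda\hat\theta}\le G$. Let $u_k=\nabla F_k^\lambda(z)=\nabla F_k(z)+(0,\lambda\hat\theta)$. Expanding the squares and applying Assumption~\ref{a2} at $z$ gives
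\begin{equation}\label{eq:het}
    \sum_kp_k\norm{u_k}^2
    =\sum_kp_k\norm{\nabla F_k(z)}^2-\norm{\lambda\hat\theta}^2
    \le M^2+B^2\norm{g}^2+(B^2-1)G^2 .
\end{equation}

\emph{Step 2: the local steps.}
Define
\[
    r_{k,j}=\nabla F_k(w_{k,j})-\nabla F_k(z),\qquad
    \delta_k=\frac1E\sum_{j=0}^{E-1}\norm{r_{k,j}} .
\]
Let $P$ be the linear map $(\Phi,\theta)\mapsto(\Phi,(1-\eta\lambda)\theta)$, which does not increase norms by \eqref{eq:step}. The update \eqref{eq:alg} reads
\[
    w_{k,j+1}-z=P(w_{k,j}-z)-\eta(u_k+r_{k,j}),\qquad w_{k,0}-z=(0,e_t).
\]
Hence $\norm{w_{k,j}-z}\le\norm{e_t}+j\eta\norm{u_k}+\gamma\delta_k$ for $0\le j<E$. As $w_{k,j}\in\cS$, we also have $\norm{r_{k,j}}\le L\norm{w_{k,j}-z}$. Averaging over $j$ yields
\begin{equation}\label{eq:key}
    \delta_k\le L\norm{e_t}+\gamma L\Bigl(\frac12\norm{u_k}+\delta_k\Bigr).
\end{equation}
Since $\gamma L\le1/(4B+1)$ and $B\ge1$, this rearranges to $\delta_k\le\frac54L\norm{e_t}+\frac12\cdot\frac{\norm{u_k}}{4B}$. By Cauchy--Schwarz and $(\frac54)^2+(\frac12)^2<2$,
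\begin{equation}\label{eq:delta}
    \frac12\delta_k^2\le L^2\norm{e_t}^2+\frac{\norm{u_k}^2}{16B^2}.
\end{equation}

\emph{Step 3: the server step.}
We have $\Phi^{t+1}=\Phi^t-\gamma v$, where $v=\frac1E\sum_k\sum_{j<E}p_k\nabla_\Phi F_k(w_{k,j})$. The difference $v-g$ is the $\Phi$-block of $\frac1E\sum_k\sum_{j<E}p_kr_{k,j}$, so $\norm{v-g}^2\le\sum_kp_k\delta_k^2$. The function $\psi=f_\lambda(\cdot,\hat\theta)$ lies above $h_\lambda$, has an $L$-Lipschitz gradient, and satisfies $\psi(\Phi^t)=h_\lambda(\Phi^t)$ and $\nabla\psi(\Phi^t)=g$. Using \eqref{eq:descent}, and then \eqref{eq:delta} and \eqref{eq:het}, we obtain
\begin{align*}
    h_\lambda(\Phi^{t+1})\le\psi(\Phi^{t+1})
    &\le h_\lambda(\Phi^t)-\frac\gamma2\norm{g}^2+\frac\gamma2\sum_kp_k\delta_k^2\\
    &\le h_\lambda(\Phi^t)-\frac{7\gamma}{16}\norm{g}^2+\gamma L^2\norm{e_t}^2
    +\gamma\,\frac{M^2+(B^2-1)G^2}{16B^2}.
\end{align*}
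This is the sharper form of \eqref{eq:main}. It implies \eqref{eq:main} because $G^2\le GB_\theta\lambda\le C\lambda$. Summing over rounds gives both forms of \eqref{eq:bias}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
\begin{proof}
The reference point is now $\theta^s$. The map
\[
    \theta\mapsto\nabla_\theta F_k^\lambda(\bar\Phi,\theta)=\E[Z^\top\nabla_O\ell(Z\theta,y)]+\lambda\theta
\]
is $L_\theta$-Lipschitz. Denote its value at $\theta^s$ by $u_k$, and its value at the local iterate $\theta_{k,j}$ by $u_k+r_{k,j}$. Put $\gamma=\eta E$, $\delta_k=\frac1E\sum_{j<E}\norm{r_{k,j}}$ and $g=\sum_kp_ku_k$. Then $\norm{\theta_{k,j}-\theta^s}\le j\eta\norm{u_k}+\gamma\delta_k$. Averaging as in \eqref{eq:key} gives $\delta_k\le\frac12(\frac12\norm{u_k}+\delta_k)$, that is, $\delta_k\le\frac12\norm{u_k}$. Since $\norm{u_k-\lambda\theta^s}\le G$ and the mean minimizes the average squared distance,
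\[
    \sum_kp_k\norm{u_k}^2=\norm{g}^2+\sum_kp_k\norm{u_k-g}^2\le\norm{g}^2+G^2 .
\]
Thus $\theta^{s+1}=\theta^s-\gamma v$ with $\norm{v-g}^2\le\sum_kp_k\delta_k^2\le\frac14(\norm{g}^2+G^2)$. Applying \eqref{eq:descent} to $f_\lambda(\bar\Phi,\cdot)$ proves \eqref{eq:frozen}. Summing over $s$ and using $f_\lambda(\bar\Phi,\theta^S)\ge h_\lambda(\bar\Phi)$ proves \eqref{eq:avg}.
\end{proof}

\subsection{Remarks on the Hypotheses of Theorem~\ref{thm1}}
Neither remark is needed for the proofs above.

\begin{remark}
In Phase~1 it suffices to assume (A1.3) for $\theta^0$. Indeed, if $\norm{\theta}\le B_\theta$, then after one local step the value block has norm at most $(1-\eta\lambda)B_\theta+\eta G\le B_\theta$. Averaging preserves this bound.
\end{remark}

\begin{remark}\label{rem:c}
No fixed $c$ and $C$ make \eqref{eq:main} valid for all $\lambda\ge C/(2B_\theta^2)$ and all $\eta<c\lambda/E$. Take one client, all dimensions equal to $1$, $H=1$, $\ell(O,y)=-O$ and $\varphi=1+\tanh$, so that $M=0$ and $B=1$. Run a single round with $E=4$ and $\lambda=\eta^{-4}$, starting from $W^Q=W^K=0$ and $\theta=\eta^4$. Then $e_0=0$. The two kernel parameters keep a common value $x_j$, and
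\[
    x_{j+1}=x_j+\eta\varphi(x_j)\varphi'(x_j)\theta_j,\qquad
    \theta_{j+1}=(1-\eta^{-3})\theta_j+\eta\varphi(x_j)^2 .
\]
As $\eta\to0$, we find $x_j\sim j\eta^5$ for $j=1,2,3$, and
\[
    \theta_1=\eta^4,\quad
    \theta_2=\eta^4+(2+o(1))\eta^6,\quad
    \theta_3\sim-2\eta^3,\quad
    \theta_4\to2,\quad
    x_4\sim-2\eta^4 .
\]
For small $\eta$, Assumption~\ref{a1} therefore holds with $B_\theta=3$. The profile $h_\lambda(x,x)=-\varphi(x)^4/(2\lambda)$ increases over the round because $x_4<0$, so \eqref{eq:main} fails. Yet $\lambda\to\infty$ and $\eta E/\lambda=4\eta^5\to0$.
\end{remark}

\end{document}
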